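# Complete Monotonicity of the Variational Gap and Locating Evidence in VAE

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-likelihood of a variational autoencoder is usually reported through the importance weighted bound, which falls short of the evidence by a variational gap. This gap is known to decrease with the number of samples $k$. In this paper, we prove that it is completely monotone in $k$, for every model and encoder for which it is finite. We also identify the reason: the gap $f(\mathbb EX)-\mathbb Ef(\overline X_k)$ is completely monotone for all distributions if and only if $f$ is operator concave. Likewise, the gap bound of Struski et al. is always completely monotone if and only if $-f'$ is operator monotone. As consequences, we find all homogeneous linear inequalities between importance weighted gaps, and we show that the $N$-sample bounds are determined, up to an explicit small error, by those with $O(\sqrt{N\log N})$ samples. We also find the limiting position of the evidence between its lower and upper bounds.

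## 1 INTRODUCTION

Latent variable models are often trained and evaluated by replacing $f(\mathbb EX)$, where $f$ is concave, with $\mathbb Ef(\overline X_k)$, where $\overline X_k$ is the mean of $k$ independent copies of $X$. The price of this replacement is the variational gap:

$$G_k=f(\mathbb EX)-\mathbb Ef(\overline X_k).\tag{1}$$

The sequence $G_k$ never increases, but it can be irregular. For example, if $f(x)=-|x|$ and $X$ is a random sign, it begins with $1,\frac12,\frac12,\frac38$. The third sample brings nothing, while the fourth helps again.

The central case is the variational autoencoder (VAE) (Kingma and Welling, 2013), where $f=\log$ and $X$ is an importance weight. Then $f(\mathbb EX)$ is the evidence and $\mathbb Ef(\overline X_k)$ is the IWAE bound (Burda et al., 2015). To compare such models, Struski et al. (2023) bounded the gap, for any smooth concave $f$, by

$$W_k=\mathbb E\big((\overline Y_k-\overline X_k)f'(\overline X_k)\big),\tag{2}$$

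where $\overline Y_k$ is an independent copy of $\overline X_k$. They gave a condition under which $W_k$ decreases, and asked where the evidence lies in the resulting interval.

Such bounds can be computed only for a limited range of $k$. What they reveal about larger $k$, and about the evidence, depends on which shapes the sequences (1) and (2) can take. We show that for the logarithm both are mixtures of geometric sequences, and we determine all functions $f$ with this property (see Table 1). Although the question involves no matrices, the answer is given by the matrix function classes of Löwner (1934) and Kraus (1936).

**Table 1:** Properties required for every distribution of $X$, and the functions that have them.

| PROPERTY | EQUIVALENT CONDITION | SOURCE |
|---|---|---|
| $G_k$ is nonnegative and nonincreasing | $f$ is concave | classical |
| $G_k$ is completely monotone | $f$ is operator concave | Theorem 1 |
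| $W_k$ is completely monotone | $-f'$ is operator monotone | Theorem 3 |

The results of this paper are the following:

- we prove the last two equivalences in Table 1, and show that Bernstein polynomials alone detect operator concavity,
- we characterize the linear combinations of IWAE bounds that remain lower bounds, and recover the $N$-sample bounds from those with about $\sqrt N$ samples, which is optimal for linear formulas up to a logarithmic factor,
- we show that the evidence lies asymptotically at the fraction $1/\alpha$ of the interval of Struski et al., where $\alpha\in(1,2)$ is the tail index of the weights, and $\alpha=2$ if their variance is finite.

## 2 RELATED WORK

The monotonicity of $G_k$ goes back at least to Marshall and Proschan (1965). In variational inference it was proved by Burda et al. (2015) and studied through the convex order by Mattei and Frellsen (2022). For Bernoulli variables it says that the Bernstein polynomials of a concave function increase (Temple, 1954), and this property characterizes concavity (Kosmák, 1960). Theorem 2 is the analogue for differences of all orders.

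Finer descriptions of the IWAE gap are mostly asymptotic and rely on moment or distributional assumptions (Maddison et al., 2017; Nowozin, 2018; Domke and Sheldon, 2018; Daudel et al., 2023). Nowozin (2018) cancels the leading term of the gap with a jackknife, giving up the lower bound property. Corollary 3 shows that every linear cancellation has this cost. Complete monotonicity in the sample size is known for particular families, such as Gamma variables (see Remark 1, and Yu (2009) for related results on entropy). We are not aware of an earlier distribution-free result of this kind for the gap, or of its connection with operator concavity.

Several of our tools are classical. Laplace transform formulas for negative and logarithmic moments appear in Cressie et al. (1981) and Merhav and Sason (2020). The approximation of $s^N$ by polynomials of degree about $\sqrt N$ is due to Newman and Rivlin (1976), and we use its random walk proof (Sachdeva and Vishnoi, 2014). The proof of Theorem 2 combines Bernstein's polynomial method of analytic continuation with the idea of Ramanujan's master theorem (Hardy, 1940).

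## 3 THEORETICAL STUDY

This section has four parts. The first contains the main result (Theorem 1), which describes the gap. The second gives its counterpart for the gap bound (Theorem 3). In the third, we use these results to build new bounds for the evidence (Theorems 4 and 5). In the last, we locate the evidence between its bounds (Theorem 6). The two longer proofs are in Appendix A.

### 3.1 Shape of Variational Gap

Throughout, $I$ is an open interval, $X$ is an integrable random variable with values in $I$, and $m=\mathbb EX$. For concave $f$, the gap $G_k\in[0,\infty]$ is well defined.

A real sequence $(c_k)_{k\ge1}$ is *completely monotone* if

$$\sum_{j=0}^r(-1)^j\binom rj c_{k+j}\ge0\quad\text{for all } r\ge0,\ k\ge1.$$

By Hausdorff's theorem (Widder, 1941, Chapter III), this holds exactly when $c_k=\int_{[0,1]}s^{k-1}\tau(ds)$ for a finite positive measure $\tau$. Moreover, a finite signed measure on $[0,1]$ is determined by its moments.

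A function $g$ on $I$ is *operator monotone* if $A\preceq B$ implies $g(A)\preceq g(B)$. A function $f$ is *operator concave* if $f(tA+(1-t)B)\succeq tf(A)+(1-t)f(B)$ for $t\in[0,1]$. Here $A,B$ range over Hermitian matrices of all sizes with spectra in $I$.

We use the standard representations of these classes (Löwner, 1934; Kraus, 1936; Bendat and Sherman, 1955; see also Bhatia, 1997, Chapter V). Fix $m\in I$, and let $\Lambda$ be the compact interval of all $\lambda$ such that $1+\lambda(x-m)>0$ for every $x\in I$. Then $g$ is operator monotone, and $f$ is operator concave, if and only if, respectively,

$$g(x)=g(m)+\int_\Lambda\frac{x-m}{1+\lambda(x-m)}\,\rho(d\lambda),\tag{3}$$

$$f(x)=f(m)+b(x-m)-\int_\Lambda\frac{(x-m)^2}{1+\lambda(x-m)}\,\rho(d\lambda),\tag{4}$$

for some finite positive measure $\rho$ and some $b\in\mathbb R$.

We begin with the reciprocal function. For a positive integrable variable $V$, put $\varphi(t)=\mathbb Ee^{-tV}$. Let $\mathbb E_t$ and $\operatorname{Var}_t$ refer to the probability with density $e^{-tV}/\varphi(t)$, and put $M(t)=\mathbb E_tV$.

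**Lemma 1.** *For every $k\ge1$ we have, in $[0,\infty]$,*

$$\mathbb E\frac1{\overline V_k}-\frac1{\mathbb EV}=\int_0^\infty\varphi(t)^k\,\frac{\operatorname{Var}_tV}{M(t)^2}\,dt.\tag{5}$$

*Proof.* Since $1/v=\int_0^\infty e^{-tv}dt$ and $\varphi'=-M\varphi$,

$$\mathbb E\frac1{\overline V_k}=k\int_0^\infty\varphi(t)^k\,dt=\int_0^\infty\frac{-(\varphi^k)'(t)}{M(t)}\,dt.\tag{6}$$

We have $M'(t)=-\operatorname{Var}_tV$ and $M(0+)=\mathbb EV$, so

$$\frac1{M(t)}=\frac1{\mathbb EV}+\int_0^t\frac{\operatorname{Var}_uV}{M(u)^2}\,du.$$

Insert this into (6) and apply Tonelli's theorem, using $\varphi(0)=1$ and $\varphi(\infty)=0$. ∎

**Theorem 1.** *For a function $f\colon I\to\mathbb R$, the following conditions are equivalent:*

*(a) $f$ is operator concave;*

*(b) $f$ is concave, and for every $X$ there is a positive measure $\nu$ on $(0,1)$ such that*

$$G_k=\int_{(0,1)}s^k\,\nu(ds)\quad\text{for all }k\ge1;\tag{7}$$

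*(c) the sequence $(G_k)$ is completely monotone for every $X$ that takes two values.*

The difficult implication is (c)⇒(a). It follows from a stronger statement, in which the two values are fixed. Recall the Bernstein polynomials

$$B_kf(p)=\sum_{j=0}^k\binom kjp^j(1-p)^{k-j}f(j/k).$$

**Theorem 2.** *A continuous function $f\colon[0,1]\to\mathbb R$ is operator concave on $(0,1)$ if and only if the sequence $(B_{k+1}f(p)-B_kf(p))_{k\ge1}$ is completely monotone for every $p\in(0,1)$.*

The proof is in Appendix A.1. Its "if" part does not use Theorem 1.

*Proof of Theorem 1.* Assume (a), and use (4) with $m=\mathbb EX$. With $Z=X-m$, Tonelli's theorem gives

$$G_k=\int_\Lambda\mathbb E\frac{\overline Z_k^{\,2}}{1+\lambda\overline Z_k}\,\rho(d\lambda).\tag{8}$$

The variable $V=1+\lambda Z$ is positive and has mean one. For $\lambda\ne0$,

$$\frac{z^2}{1+\lambda z}=\frac1{\lambda^2}\Big(\frac1{1+\lambda z}-1+\lambda z\Big).$$

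Hence Lemma 1, applied to this $V$, yields

$$\mathbb E\frac{\overline Z_k^{\,2}}{1+\lambda\overline Z_k}=N_\lambda(k):=\int_0^\infty\varphi(t)^k\,\frac{\operatorname{Var}_tZ}{M(t)^2}\,dt.\tag{9}$$

This also holds for $\lambda=0$, when both sides equal $\operatorname{Var}(Z)/k$. Let $\nu$ be the image of the measure $M(t)^{-2}\operatorname{Var}_tZ\,dt\,\rho(d\lambda)$ under the map $(t,\lambda)\mapsto\varphi(t)\in(0,1)$. Then (7) holds, which proves (b).

Condition (b) implies (c), because the $r$-th alternating difference of (7) is $\int s^k(1-s)^r\nu(ds)$.

Finally, assume (c). The inequality $G_1\ge0$ shows that $f$ is concave, hence continuous. Take $[u,v]\subset I$ and put $\tilde f(t)=f(u+t(v-u))$. If $X$ equals $v$ with probability $p$ and $u$ otherwise, then

$$B_{k+1}\tilde f(p)-B_k\tilde f(p)=G_k-G_{k+1},$$

which is completely monotone. By Theorem 2, $f$ is operator concave on every such $(u,v)$, and therefore on $I$. ∎

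The logarithm is operator concave on $(0,\infty)$. Writing $L_k=\mathbb E\log\overline X_k$, we obtain the following corollary.

**Corollary 1.** *Let $X>0$ be nonconstant, with $L_1>-\infty$. Then $\log\mathbb EX-L_k$ is completely monotone and log-convex in $k$. In particular, every additional sample gains strictly less than the previous one. Moreover, for all integers $k,h\ge1$,*

$$\log\mathbb EX\ \ge\ L_{k+2h}+\frac{(L_{k+2h}-L_{k+h})^2}{2L_{k+h}-L_k-L_{k+2h}}.\tag{10}$$

*Proof.* Since $G_1>0$, the measure $\nu$ in (7) is nonzero. The denominator in (10) equals $\int s^k(1-s^h)^2\nu(ds)$, so it is positive. The Cauchy–Schwarz inequality gives $G_{k+h}^2\le G_kG_{k+2h}$, which rearranges to (10). ∎

The right-hand side of (10) is Aitken's extrapolation of the sequence $L_k$. Thus this extrapolation never overshoots the evidence.

*Remark 1.* Let $X$ have a Gamma distribution with shape $a>1$, and let $f=\log$. Then (7) reduces to the classical formula

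$$G_k=\log(ka)-\frac{\Gamma'(ka)}{\Gamma(ka)}=\int_0^\infty e^{-kat}\Big(\frac1{1-e^{-t}}-\frac1t\Big)dt.$$

In this example Struski et al. (2023) found $W_k=1/(ka-1)$, which is completely monotone too. The next subsection explains why.

### 3.2 Shape of Variational Gap Bound

To avoid integrability assumptions, we write (2) in the form

$$W_k=\mathbb E\big((m-\overline X_k)(f'(\overline X_k)-f'(m))\big).$$

The two expressions agree whenever the variable in (2) is integrable. For concave $f$ we have $0\le G_k\le W_k\le\infty$.

**Theorem 3.** *For a continuously differentiable function $f\colon I\to\mathbb R$, the following conditions are equivalent:*

*(a) $-f'$ is operator monotone;*

*(b) $f$ is concave, and for every $X$ there is a positive measure $\nu'$ on $(0,1)$ such that $W_k=\int s^k\nu'(ds)$ for all $k\ge1$;*

*(c) the sequence $(W_k)$ is completely monotone for every $X$ that takes two values.*

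*Proof.* If $g=-f'$ has the form (3), then $W_k$ equals the right-hand side of (8). So (a)⇒(b)⇒(c) follow as in Theorem 1. The implication (c)⇒(a) is proved in Appendix A.2. ∎

Since $-1/x$ is operator monotone, dominated convergence gives the following corollary. It needs no assumption on the support of $X$.

**Corollary 2.** *Let $X>0$. If $\mathbb E(\overline Y_k/\overline X_k)-1$ is finite for some $k$, then from that index on it is completely monotone and converges to zero.*

*Remark 2.* The function $f(x)=x^q/(q(1-q))$ is concave on $(0,\infty)$ for every $q\notin\{0,1\}$. By the known classification of powers (Bhatia, 1997), its gap is always completely monotone exactly when $-1\le q\le2$. For its gap bound, the range is $0<q\le2$. Hence the two theorems describe different classes, and even analyticity of $f$ is not sufficient for either.

### 3.3 Improved Bounds for Evidence

From now on $f=\log$ and $X>0$. We first show that complete monotonicity accounts for every homogeneous linear inequality between the gaps.

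**Theorem 4.** *Let $A(s)=\sum_{k=1}^Ka_ks^k$ be a real polynomial. Then $\sum_ka_kG_k\ge0$ for every $X$ with $G_1<\infty$ if and only if $A\ge0$ on $[0,1]$. It is enough to test variables that take two values.*

*Proof.* By (7), the sum equals $\int A\,d\nu$, which proves sufficiency. Conversely, fix $s\in(0,1)$, and let $X=\delta$ with probability $s$ and $X=1$ otherwise. Then $\overline X_k\ge1/k$ unless all $k$ samples equal $\delta$. Hence $G_k=s^k\log(1/\delta)+O(1)$ as $\delta\to0$, and the inequality forces $A(s)\ge0$. ∎

**Corollary 3.** *Suppose that $\sum_ka_k=1$. Then $\sum_ka_kL_k$ is a lower bound for the evidence for all such $X$ exactly when $A\ge0$ on $[0,1]$. This never happens if $\sum_ka_k/k=0$. No such combination is an upper bound for all $X$.*

*Proof.* Apply Theorem 4 to $A$ and to $-A$, noting that $A(1)=1$ and $\sum_ka_k/k=\int_0^1A(s)s^{-1}ds$. ∎

Questions about IWAE bounds thus become questions about polynomials. Since $s^N$ is close to a polynomial of much lower degree, we obtain the following theorem.

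**Theorem 5.** *Let $N,K\ge2$ and $\varepsilon=2N\exp(-(K-1)^2/N)$. There are explicit numbers $a_1,\dots,a_K$, which sum to one and depend only on $N$ and $K$, such that*

$$\Big|L_N-\sum_{k=1}^Ka_kL_k\Big|\le\varepsilon\,(L_2-L_1)\quad\text{whenever }G_1<\infty,\tag{11}$$

$$\Big|W_N-\sum_{k=1}^Ka_kW_k\Big|\le\varepsilon\,(W_1-W_2)\quad\text{whenever }W_1<\infty.\tag{12}$$

*Conversely, if any numbers $a_1,\dots,a_K$ summing to one satisfy (11) for all $X$ with $1$ in place of $\varepsilon$, then $2K^2\ge N-1$.*

*Proof.* Let $\mathsf T_j$ be the Chebyshev polynomials, and let $2S_n$ be a sum of $2n$ independent random signs. Writing $s=\cos^2\theta$, we have

$$s^n=\mathbb E\cos(2S_n\theta)=\mathbb E\,\mathsf T_{|S_n|}(2s-1).$$

Let $P_n(s)$ be the same expectation restricted to the event $|S_n|\le K-2$. For $n\le N$, Hoeffding's inequality gives $|P_n(s)-s^n|\le2e^{-(K-1)^2/N}$ on $[0,1]$. Define

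$$A(s)=\sum_{k=1}^Ka_ks^k=s-s(1-s)\sum_{n=0}^{N-2}P_n(s).$$

Then $A(1)=1$. Replacing each $P_n(s)$ by $s^n$ turns the right-hand side into $s^N$, so

$$|A(s)-s^N|\le\varepsilon\,s(1-s).\tag{13}$$

Integrating (13) against $\nu$ and $\nu'$ proves (11) and (12).

For the converse, Theorem 4 shows that (13) holds with $\varepsilon=1$. Hence $|A|\le1$ on $[0,1]$ and $A'(1)\ge N-1$. Markov's polynomial inequality gives $A'(1)\le2K^2$. ∎

Struski et al. (2023, Theorem 5) proved that

$$L_N\le\log\mathbb EX\le L_N+\log(1+W_N).\tag{14}$$

Substituting (11) and (12) into (14) gives a valid interval that involves only sample sizes up to $K=1+\lceil\sqrt{N\log(2N/\varepsilon)}\rceil$, for any prescribed $\varepsilon\in(0,1)$. The error terms involve only the sample sizes one and two.

### 3.4 Location of Evidence

Struski et al. (2023, Theorems 6 and 7) justify the midpoint of their interval for tightly concentrated and for log-normal variables. However, VAE weights may have infinite variance (Mattei and Frellsen, 2022). In that case the evidence can lie well above the midpoint.

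**Theorem 6.** *Let $X$ be nonconstant, with $W_{k_0}<\infty$ for some $k_0$. Suppose that either $\mathbb P(X>x)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, or $\operatorname{Var}X<\infty$ and $\alpha=2$. Then, as $k\to\infty$,*

$$\log\mathbb EX=L_k+\Big(\frac1\alpha+o(1)\Big)\log\mathbb E\frac{\overline Y_k}{\overline X_k}.$$

*Proof.* Let $\varphi$ and $M$ refer to $V=X$, and put $\psi(t)=-\log\varphi(t)=\int_0^tM$. Take $k\ge k_0$ and an independent standard exponential variable $\eta$, and put $T_k=\eta/(k\overline X_k)$.

Then $\mathbb P(T_k>t)=e^{-k\psi(t)}$, so $k\psi(T_k)$ is standard exponential as well. Consequently, $\mathbb E\log(\psi(T_k)/T_k)=L_k$. Together with (6), this gives $G_k=\mathbb Eu(T_k)$ and $W_k=\mathbb Ev(T_k)$, where

$$u(t)=\log\frac{mt}{\psi(t)},\qquad v(t)=\frac m{M(t)}-1.$$

As $M$ is strictly decreasing, $v$ is positive and increasing, and $0\le u\le v$.

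The function $m-M(t)$ is regularly varying at zero with index $\alpha-1$. If the variance is finite, this holds because $m-M(t)\sim t\operatorname{Var}X$. Otherwise, write

$$\varphi(t)(m-M(t))=\mathbb E\big(X(1-e^{-tX})\big)-m(1-\varphi(t)).$$

The last term is $O(t)$. The first term on the right is regularly varying with index $\alpha-1<1$, since the size-biased law of $X$ has a regularly varying tail of index $1-\alpha$ (Bingham et al., 1987, Corollary 8.1.7).

Karamata's integration theorem now gives $m-\psi(t)/t\sim(m-M(t))/\alpha$. Hence $u(t)/v(t)\to1/\alpha$ as $t\to0$. For any $t_0>0$,

$$\mathbb E\big(v(T_k)\mathbf 1_{T_k>t_0}\big)\le\frac k{k_0}\varphi(t_0)^{k-k_0}W_{k_0},\qquad W_k\ge v(t_0/2)\,\varphi(t_0/2)^k.$$

So the event $T_k>t_0$ contributes $o(W_k)$ to both expectations, and $G_k/W_k\to1/\alpha$. Finally, $\log(1+W_k)\sim W_k$ by Corollary 2. ∎

## 4 EXAMPLES

In a VAE with prior $p(z)$, decoder $p(x|z)$ and encoder $q(z|x)$, all with positive densities, we take

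$$X=\frac{p(x|z)p(z)}{q(z|x)},\qquad z\sim q(\cdot|x).$$

Then $\mathbb EX=p(x)$, $L_1$ is the ELBO, and $L_k$ is the IWAE bound.

**Case Study on Gamma Weights.** For shape $a=2$, the closed formulas of Remark 1 give the following values.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $G_k$ | 0.2704 | 0.1302 | 0.0856 | 0.0638 | 0.0508 |
| $G_k/\log(1+W_k)$ | 0.39 | 0.45 | 0.47 | 0.48 | 0.48 |

The nonnegative polynomial $s(3s-1)^2/4$ gives the lower bound $(L_1-6L_2+9L_3)/4$, which is valid for every model with finite ELBO. Here its gap is $0.0650$, close to $G_4$. In contrast, the jackknife $2L_2-L_1$ corresponds to $s(2s-1)$, which changes sign, and it exceeds the evidence by $0.0100$.

**VAE and IWAE Models.** Our results place no condition on the architecture or the latent dimension. Representation (7) is preserved by averaging over data points. Therefore (10), (11), (12) and the lower bounds of Corollary 3 also hold for the test set averages of any fixed model.

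**Other Bounds.** Suppose that one of the $k$ latent samples is drawn from the exact posterior. This gives an upper bound for the evidence (Sobolev and Vetrov, 2019), equal to $\mathbb E(\overline X_k\log\overline X_k)/m$. Since $-x\log x$ is operator concave, its excess over the evidence is completely monotone when finite. Similarly, Corollary 1 applied to $X^n$, when $\mathbb EX^n<\infty$, shows that the downward bias of the $k$-sample estimator of $\mathrm{CUBO}_n$ (Dieng et al., 2017) is completely monotone.

## 5 CONCLUSION

We proved that the variational gap is completely monotone in the sample size exactly for operator concave functions. The gap bound (2) has this property exactly when $-f'$ is operator monotone. For the logarithm, these results reduce linear comparisons of IWAE bounds to inequalities between polynomials. They give the extrapolation (10) and the square-root law (11)–(12), and the same method locates the evidence within the interval (14).

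**Limitation.** All results concern exact expectations and independent samples, and they do not provide finite-sample confidence intervals. The coefficients in Theorem 5 can be exponentially large in $K$, so plugging in Monte Carlo estimates may greatly increase the variance. We claim no saving in running time, and we ran no numerical experiments. The corresponding characterization for functions of several variables remains open.

**Societal Impact.** The work is mathematical, and we expect no direct societal effects.

## A MISSING PROOFS

### A.1 Proof of Theorem 2

If $f$ is operator concave, apply the implication (a)⇒(c) of Theorem 1 to variables with values $\delta$ and $1-\delta$, and let $\delta\to0$.

For the converse, we recover $f$ from its Bernstein polynomials at non-integer sample sizes (Steps 1–4). We then let the sample size tend to zero (Steps 5–6).

**Step 1: a generating function.** Subtracting an affine function, we may assume that $f(0)=f(1)=0$. Then $B_1f=0$, and for $n\ge0$,

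$$D_n(p)=\frac{B_{n+2}f(p)-B_{n+1}f(p)}{p(1-p)}$$

is a polynomial of degree at most $n$. By Hausdorff's theorem, $D_n(p)=\int_{[0,1]}s^n\tau_p(ds)$ for positive measures $\tau_p$, $0<p<1$. They all have the same mass $c=D_0=2f(1/2)$. They depend weakly continuously on $p$, because their moments are continuous.

For complex $x,y$ with $|x|+|y|<1$, put

$$H(x,y)=\sum_{j,l\ge1}\binom{j+l}jf\Big(\frac j{j+l}\Big)(-x)^j(-y)^l.\tag{15}$$

Write $z=x+y$ and $p=x/z$. For $x,y>0$ we have $H=\sum_k(-z)^kB_kf(p)$. Hence $(1+z)H=xy\sum_n(-z)^nD_n(p)$, that is,

$$H(x,y)=\frac{xy}{1+z}\int\frac{\tau_p(ds)}{1+sz}.\tag{16}$$

We use (16) to define $H$ for all $x,y>0$.

**Step 2: continuation near the axes.** Put $\omega=\sqrt{1+z}$ and $w=(\omega-1)/(\omega+1)$. The generating function of the Chebyshev polynomials gives

$$\frac1{1+sz}=\frac1\omega\Big(1+2\sum_{n\ge1}w^n\,\mathsf T_n(1-2s)\Big).$$

Therefore the integral in (16) equals

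$$\frac1\omega\Big(c+2\sum_{n\ge1}w^nQ_n(p)\Big),\qquad Q_n(p)=\int\mathsf T_n(1-2s)\,\tau_p(ds).\tag{17}$$

Each $Q_n$ is a polynomial of degree at most $n$, bounded by $c$ on $[0,1]$. Thus $Q_n(\sin^2\theta)$ is a trigonometric polynomial of degree at most $2n$, and for complex $\theta$ it is bounded by $ce^{2n|\operatorname{Im}\theta|}$. Since $|\operatorname{Im}\theta|\le|\sin\theta|$, we get

$$|Q_n(p)|\le c\,e^{2n\sqrt{|p|}}\quad\text{for all }p\in\mathbb C.$$

Consider the domain $\Omega=\{|x|<10^{-4},\ \operatorname{Re}y>1/4\}$. There $\operatorname{Re}z>1/8$, so $1\le|\omega|^2\le9|z|$ and $|\arg\omega|<\pi/4$. Consequently,

$$1-|w|^2=\frac{4\operatorname{Re}\omega}{|\omega+1|^2}\ge\frac2{3|\omega|},\qquad2\sqrt{|p|}\le\frac{6\sqrt{|x|}}{|\omega|}\le\frac1{6|\omega|}.$$

It follows that $|w^nQ_n(p)|\le ce^{-n/(6|\omega|)}$. So (17) is holomorphic on $\Omega$ and bounded by $2c(1+6|\omega|)/|\omega|\le14c$.

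This extends $H$ to $\Omega$. The extension agrees with (15) on their common domain, since that domain is convex and the two functions agree at its positive real points. The same argument applies with $x$ and $y$ exchanged.

Fix $r=10^{-5}$ and put $S=\{x\in\mathbb C:|x|\le r\}\cup[r,\infty)$. We have now defined $H$ on $S\times S$. It is holomorphic in each variable near the closed disc of radius $r$, and for some constant $C$,

$$|H(x,y)|\le\frac{C|x||y|}{1+|x|+|y|}\quad\text{on }S\times S.\tag{18}$$

**Step 3: interpolating the coefficients.** Let $g$ be a function on $S$ that is holomorphic near the disc, with $g(0)=0$. Whenever the last integral converges, define

$$\mathcal M_\alpha g=\frac{r^{-\alpha}}{2\pi}\int_{-\pi}^\pi g(-re^{i\theta})e^{-i\alpha\theta}d\theta-\frac{\sin\pi\alpha}\pi\int_r^\infty g(x)x^{-\alpha-1}dx.$$

For a positive integer $\alpha$, this is the coefficient of $(-x)^\alpha$ in $g$. For $\operatorname{Re}\alpha<1$, termwise integration of the Taylor series shows that

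$$\mathcal M_\alpha g=-\frac{\sin\pi\alpha}\pi\int_0^\infty g(x)x^{-\alpha-1}dx.\tag{19}$$

Write $\gamma=\alpha+\beta$, and put

$$\Phi(\alpha,\beta)=\mathcal M_\alpha^x\mathcal M_\beta^yH,\qquad\Psi(\alpha,\beta)=\frac{\Gamma(1+\alpha)\Gamma(1+\beta)}{\Gamma(1+\gamma)}\,\Phi(\alpha,\beta).$$

By (18), $|H|\le C|x|^a|y|^{1-a}$ for every $a\in[0,1]$. Taking $a=\operatorname{Re}\alpha/\operatorname{Re}\gamma$, we see that the integrals converge absolutely and $\Psi$ is holomorphic on

$$\{\operatorname{Re}\alpha>0,\ \operatorname{Re}\beta>0,\ \operatorname{Re}\gamma>1\}.$$

By (15),

$$\Psi(j,l)=f\Big(\frac j{j+l}\Big)\quad\text{for all integers }j,l\ge1.\tag{20}$$

Suppose in addition that $\operatorname{Re}\alpha,\operatorname{Re}\beta<1$. Apply (19) in both variables, insert (16), and substitute $x=zp$, $y=z(1-p)$. Fubini's theorem applies by (18). Partial fractions give

$$\int_0^\infty\frac{z^{1-\gamma}\,dz}{(1+z)(1+sz)}=-\frac\pi{\sin\pi\gamma}\cdot\frac{1-s^{\gamma-1}}{1-s},$$

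where the last quotient is extended continuously to $s=0$ and $s=1$. We obtain

$$\Phi=-\frac{\sin\pi\alpha\,\sin\pi\beta}{\pi\sin\pi\gamma}\,J,\qquad J(\alpha,\beta)=\int_0^1\!\!\int\frac{1-s^{\gamma-1}}{1-s}\,\frac{\tau_p(ds)\,dp}{p^\alpha(1-p)^\beta}.\tag{21}$$

**Step 4: an inversion formula.** Fix integers $j,l\ge1$ and a number $\zeta_0$ with $1/(j+l)<\zeta_0<1/\max(j,l)$. On the half-plane $\operatorname{Re}\zeta\ge\zeta_0$, consider

$$U(\zeta)=\Psi(j\zeta,l\zeta)-f\Big(\frac j{j+l}\Big).$$

By (20), $U$ vanishes at all positive integers. By Stirling's formula, the Gamma factor in $\Psi(j\zeta,l\zeta)$ is $O(|\zeta|^{1/2})$ in this half-plane. The definition of $\Phi$, with $a=j/(j+l)$ in the bound for $H$, then gives $|U(\zeta)|\le C_1e^{C_1|\zeta|}$ for some $C_1$.

On the line $\operatorname{Re}\zeta=\zeta_0$ we may use (21). The quotient of sines is bounded there, because $\operatorname{Re}\gamma\in(1,2)$ is fixed and $|\operatorname{Im}\alpha|+|\operatorname{Im}\beta|=|\operatorname{Im}\gamma|$. Also $J=O(|\zeta|)$, because

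$$\Big|\frac{1-s^{\gamma-1}}{1-s}\Big|\le\frac{|\gamma-1|}{\operatorname{Re}\gamma-1}.$$

Hence $U(\zeta)e^{-C_1\zeta}\zeta^{-2}$ is bounded on this line and on the ray $[\zeta_0,\infty)$. The Phragmén–Lindelöf principle, applied in the two quadrants, shows that it is bounded in the half-plane. Its zeros violate the Blaschke condition, since $\sum1/n=\infty$. Therefore $U\equiv0$.

By continuity, $\Psi(\alpha,\beta)=f(\alpha/\gamma)$ for all real $\alpha,\beta>0$ with $\gamma>1$. In particular, $f(t)=\Psi(2t,2-2t)$ is real analytic on $(0,1)$. Euler's reflection formula turns (21) into

$$J(\alpha,\beta)=\frac{\Gamma(-\alpha)\Gamma(-\beta)}{\Gamma(-\gamma)}\,f\Big(\frac\alpha\gamma\Big)\quad\text{for real }\alpha,\beta<1\text{ with }\gamma>1.\tag{22}$$

The right-hand side is real analytic on the whole square $(0,1)^2$.

**Step 5: using positivity.** Write $J=J_0-\mathcal L$, where

$$\mathcal L(\alpha,\beta)=\int_0^1\!\!\int_{(0,1/2]}\Big(\frac sp\Big)^\alpha\Big(\frac s{1-p}\Big)^\beta\,\frac{\tau_p(ds)\,dp}{s(1-s)}.$$

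In $J_0$, the inner integrand is $1/(1-s)$ for $s\le1/2$ and $(1-s^{\gamma-1})/(1-s)$ for $s>1/2$. So $J_0$ is holomorphic on $\{\operatorname{Re}\alpha,\operatorname{Re}\beta<1\}$, which contains the origin. The substitution $\xi=\log(p/s)$, $\eta=\log((1-p)/s)$ shows that

$$\mathcal L(\alpha,\beta)=\int_{\mathbb R^2}e^{-\alpha\xi-\beta\eta}\,d\mu\tag{23}$$

for a positive measure $\mu$.

We now use the Pringsheim–Landau theorem: a finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Chapter II, Theorem 5b, applied to each half-line). Apply it along each line that meets the triangle in (22). Since $J_0$ and the right-hand side of (22) are analytic on $(0,1)^2$, the integral (23) converges on this entire square and equals their difference there.

As $\Gamma(-t)\sim-1/t$ for $t\to0$, it follows that for all $a,b>0$,

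$$\lim_{\delta\to0+}\delta\,\mathcal L(\delta a,\delta b)=F(a,b):=\frac{a+b}{ab}\,f\Big(\frac a{a+b}\Big).\tag{24}$$

**Step 6: identifying the limit.** The functions on the left of (24) are Laplace transforms of positive measures. By (24), these measures are uniformly bounded on compact sets, so a subsequence converges vaguely to a positive measure $\mu_0$. At infinity, $e^{-a\xi-b\eta}$ is negligible relative to the sum of the four exponentials with parameters $(a\pm a/2,\,b\pm b/2)$, whose integrals stay bounded. Hence

$$F(a,b)=\int e^{-a\xi-b\eta}\,d\mu_0.$$

For $t>0$ we have $F(ta,tb)=F(a,b)/t$. Letting $t\to\infty$ shows that $\mu_0\{a\xi+b\eta\le0\}=0$ for all $a,b>0$. So $\mu_0$ is carried by $[0,\infty)^2\setminus\{0\}$.

By uniqueness of Laplace transforms, the same homogeneity gives $\mu_0(tE)=t\mu_0(E)$ for Borel sets $E$. In the coordinates $(\xi,\eta)=R(\theta,1-\theta)$, this means that $\mu_0=dR\otimes\sigma(d\theta)$ for a finite positive measure $\sigma$ on $[0,1]$. Integrating over $R$ and taking $(a,b)=(t,1-t)$, we arrive at

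$$f(t)=\int_{[0,1]}\frac{t(1-t)}{\ell_\theta(t)}\,\sigma(d\theta),\qquad\ell_\theta(t)=\theta t+(1-\theta)(1-t),\quad0<t<1.$$

For $\theta=1/2$ the integrand is $2t(1-t)$. Otherwise, it is an affine function minus

$$\frac{\theta(1-\theta)}{(1-2\theta)^2}\cdot\frac1{\ell_\theta(t)}.$$

The square and the reciprocal of a positive affine function are operator convex. Thus every integrand is operator concave on $(0,1)$, and so is $f$. ∎

### A.2 Proof of (c)⇒(a) in Theorem 3

Fix $m\in I$, and let $Z$ be a centered variable with two values such that $m+Z\in I$. For $0\le r\le1$, put $G_k(r)=f(m)-\mathbb Ef(m+r\overline Z_k)$. Then $rG_k'(r)$ is the gap bound $W_k$ of the variable $m+rZ$. Integrating in $r$, we find that $G_k(1)-G_k(r)$ is completely monotone in $k$.

Taking $r=0$ and using Theorem 1, we conclude that $f$ is operator concave. Let $\rho$ be its measure in (4).

Now fix $r\in(0,1)$ and put $f_r(x)=f(x)-f(m+r(x-m))$. This function has the form (4) with the signed measure $\tilde\rho=\rho-r^2\rho_r$, where $\rho_r$ is the image of $\rho$ under $\lambda\mapsto r\lambda$. We claim that $\tilde\rho\ge0$. Clearly $\tilde\rho(\{0\})=(1-r^2)\rho(\{0\})\ge0$.

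Choose $h>0$ with $m\pm2h\in I$, so that $|\lambda|h\le1/2$ on $\Lambda$. Let $\xi$ be a Bernoulli variable with mean $\epsilon=e^{-n}$, and take $Z=h(\epsilon-\xi)$. For $V=1+\lambda Z$ we have $\varphi(t)\le e^{-t/2}$ and $M(t)\ge1/2$. Moreover, with

$$q(t)=\mathbb E_t\xi=\frac{\epsilon e^{\lambda ht}}{1-\epsilon+\epsilon e^{\lambda ht}},$$

direct calculation gives

$$\operatorname{Var}_tZ=h^2q(1-q),\qquad q'=\lambda h\,q(1-q),$$

$$M=1+\lambda h(\epsilon-q),\qquad\varphi=\frac{1-\epsilon}{1-q}\,e^{-t(1+\lambda h\epsilon)}.$$

The integral $N_\lambda(k)$ in (9) is at most $2h^2/k$ for every real $k>0$. Thus $\int N_\lambda(k)\tilde\rho(d\lambda)=\int s^k\tilde\nu(ds)$, where $s^k\tilde\nu(ds)$ is a finite signed measure on $(0,1)$ for each $k>0$. At positive integers, this integral equals the completely monotone sequence $G_k(1)-G_k(r)$. By uniqueness in Hausdorff's theorem, $\tilde\nu\ge0$. Hence

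$$\kappa\mapsto\int_\Lambda N_\lambda(\kappa/n)\,\tilde\rho(d\lambda)\tag{25}$$

is, on $(0,\infty)$, the Laplace transform of a positive measure on $[0,\infty)$.

Fix $\kappa>0$ and let $n\to\infty$. The times at which $q\le\sqrt\epsilon$ contribute at most $8h^2n\sqrt\epsilon/\kappa$ to $N_\lambda(\kappa/n)$, and this tends to zero. For $\lambda\le0$ there are no other times. For $\lambda>0$, the remaining times satisfy $t>n/(2\lambda h)$ and contribute at most

$$\frac{4h^2}{\lambda h}\,e^{-\kappa/(4\lambda h)}\le\frac{16h^2}\kappa.$$

So $N_\lambda(\kappa/n)$ is bounded uniformly in $\lambda$ and $n$.

For $\lambda>0$, use $q$ as the variable of integration. At fixed $q\in(0,1)$ we have $t=(n+O(1))/(\lambda h)$, so $\varphi^{\kappa/n}\to e^{-\kappa/(\lambda h)}$. Therefore

$$N_\lambda(\kappa/n)=\frac h\lambda\int_\epsilon^1\frac{\varphi^{\kappa/n}\,dq}{(1+\lambda h(\epsilon-q))^2}\ \longrightarrow\ \frac{h\,e^{-\kappa/(\lambda h)}}{\lambda(1-\lambda h)}.$$

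By dominated convergence, (25) tends to

$$\int_{\lambda>0}e^{-\kappa/(\lambda h)}\,\frac{h\,\tilde\rho(d\lambda)}{\lambda(1-\lambda h)}.$$

A finite pointwise limit of Laplace transforms of positive measures on $[0,\infty)$ is again such a transform. By uniqueness of Laplace transforms, $\tilde\rho\ge0$ on $\{\lambda>0\}$. Replacing $Z$ by $-Z$ gives the same on $\{\lambda<0\}$, which proves the claim.

Thus every $f_r$ is operator concave. So is the pointwise limit of $f_r/(1-r)$ as $r\to1$, namely $(x-m)f'(x)$. Write (4) for this function and divide by $x-m$. This shows that $-f'$ has the form (3), so it is operator monotone. ∎
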